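\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{assertion}[equation]{Assertion}
\newtheorem{conclusion}[equation]{Conclusion}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{algorithm}[equation]{Algorithm}
\newtheorem{remark}[equation]{Remark}
\newtheorem{example}[equation]{Example}

\begin{document}

\begin{center}
{\Large A short convergence proof for discrete least-squares approximation\\[3pt]
by first-degree splines with free knots}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\hrulefill

\medskip
\noindent\textbf{Abstract}

\smallskip
\noindent
Cromme, Kunath and Krebs showed that a best least-squares approximation to
finitely many real data by a broken line with at most $k$ free knots can be
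found by solving finitely many linear problems. We give a short, self-contained
proof of this theorem for their unchanged algorithm. It uses only the signs of
the slope jumps of a polygon and the convexity of the norm. No minimizing
sequence is needed, and the existence of a best approximation comes out as a
consequence.

\medskip
\noindent\textit{Key words}: first-degree splines, broken lines, free knots,
discrete least-squares approximation, best approximation, regular position
vectors

\noindent\hrulefill

\section{Introduction}

Approximation by splines with free knots is a nonconvex problem, even for
splines of degree one. For discrete data and the Euclidean norm, Cromme, Kunath
and Krebs \cite{CKK} nevertheless gave a finite method that finds a globally
best broken line. It runs through a list of ``regular'' positions of the knots
relative to the data. For each position it cuts the data into segments, solves a
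linear problem on every segment and tests whether neighboring solutions meet.
The idea of fitting segments separately, with knots on data abscissae
distinguished from knots between them, goes back to Hudson \cite{Hudson}.

The difficulty is to show that the list is long enough and that the test does
not discard every optimum. The proof in \cite{CKK} perturbs a best approximation
with special properties, which is supplied by Theorem~12 of Cromme and Kunath
\cite{CK}. That theorem takes more than ten pages. A deeply nested case analysis
yields a minimizing sequence with bounded slopes, a uniform limit is extracted,
and a second case analysis moves the knots of the limit into regular position.

\textit{The idea of the present proof is to replace each spline by the polygon
through its values at the data abscissae. The error stays the same, and a knot
between two abscissae turns into two adjacent slope jumps of equal sign.}

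For example, suppose that the slope of this polygon increases at $x_i$. Then the
slope of the spline must increase at some knot in $(x_{i-1},x_{i+1})$. Assigning
each corner of the polygon to one such knot produces a regular position at once.
We then move the polygon along a straight line toward the solution of the linear
problem for that position. Either we arrive with all pairs of jumps still of
equal sign, and the algorithm accepts the position, or a jump vanishes and we
start again with fewer pairs. So every spline is matched or beaten by one that
the algorithm computes.

Several ingredients have appeared before. Debarre, Denoyelle, Unser and Fageot
\cite{DDUF} merge adjacent slope jumps of equal sign to construct interpolating
broken lines with few knots, and Aziznejad, Debarre and Unser
\cite[Theorem~4]{ADU} prove by induction on the number of data that no
interpolant has fewer. Assertions \ref{as:start} and \ref{as:pieces}(b) below
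are in substance a form of this interpolation result, with a direct proof.
Moving toward an unconstrained solution until a coefficient vanishes is the
inner step of the nonnegative least-squares method of Lawson and Hanson
\cite{LH}. Reducing the number of knots between abscissae, and filling up with
inactive knots, are devices used in \cite{CK}. In the language of ReLU networks
with one hidden layer and scalar output, Arora, Basu, Mianjy and Mukherjee
\cite{ABMM} find global optima by enumerating convex programs with inequality
constraints, and Le, Riccietti and Gribonval \cite[Theorem~3.4]{LRG} prove that
optima exist for finite data. These two results do not address the regular
positions and unconstrained problems of \cite{CKK}. Our contribution is to read
regularity as the disjointness of certain index sets, so that the assignment and
the descent just described replace the whole of \cite{CK} as well as the
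perturbation argument.

We keep the notation of \cite{CKK}. Let $a=x_0<x_1<\dots<x_{\mu+1}=b$ be data
abscissae and $F=(f_0,\dots,f_{\mu+1})^t$ a vector of real values. For
$a<t_1<\dots<t_k<b$ let $S^1(t_1,\dots,t_k)$ be the space of continuous
functions on $[a,b]$ that are affine between consecutive points of
$a,t_1,\dots,t_k,b$. With no knots this is the space $\mathbb P_1$ of affine
functions. The union of the spaces $S^1(t_1,\dots,t_k)$ is $S^1_k[a,b]$. A knot
is \textit{proper} if the slope really changes there. It is a \textit{data knot}
if it is one of the $x_i$, and an \textit{interior knot} otherwise. We write
\[
s(X):=\big(s(x_0),\dots,s(x_{\mu+1})\big)^t,\qquad E(s):=\|F-s(X)\|_2 .
\]

\begin{definition}\label{def:problem}
(\textbf{Approximation problem}) A \textit{best approximation} is a spline
$s^\ast\in S^1_k[a,b]$ with $E(s^\ast)\le E(s)$ for all $s\in S^1_k[a,b]$.
\end{definition}

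Throughout we assume $1\le k\le\mu$. This includes the range $1\le k\le\mu-1$
treated in \cite{CKK}. Section~\ref{sec:main} contains the complete proof. The
remaining parts are supplements.

\section{The algorithm and its convergence theorem}\label{sec:main}

In \cite{CKK} a knot at $x_i$ has the code $2i-1$ and a knot in $(x_i,x_{i+1})$
has the code $2i$. The codes of $t_1,\dots,t_k$ form the \textit{position
vector} of a spline. The algorithm examines the following vectors
\cite[Definition~2.6]{CKK}.

\begin{definition}\label{def:regular}
A vector $p\in\mathbb N_0^k$ is a \textit{regular position vector} if
\begin{itemize}
\item[(a)] $1\le p(j)\le 2\mu-1$ for all $j$;
\item[(b)] no even component $p(j)$ is preceded by the value $p(j)-1$ or
followed by the value $p(j)+1$;
\item[(c)] $p(j+l+1)-p(j)\ge 2(l+2)$ whenever these two components are even and
the $l\ge0$ components between them are odd;
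\item[(d)] $p(j+1)-p(j)$ is at least $4$ if both components are even, and at
least $2$ otherwise.
\end{itemize}
\end{definition}

These conditions have a simple meaning. To each code we attach a \textit{block}
of indices, either the \textit{singleton} $B(2i-1):=\{i\}$ or the \textit{pair}
$B(2i):=\{i,i+1\}$.

\begin{lemma}\label{lem:blocks}
A vector $p\in\mathbb N_0^k$ is regular iff $B(p(1)),\dots,B(p(k))$ are disjoint
subsets of $\{1,\dots,\mu\}$, listed from left to right.
\end{lemma}

\begin{proof}
Condition (a) says that the blocks lie in $\{1,\dots,\mu\}$. The inequality
$\max B(u)<\min B(v)$ means $v-u\ge 2+e$, where $e$ counts the even numbers
among $u,v$. For consecutive components this is (d), because $v-u$ is odd when
$e=1$. The other conditions follow: (b) is immediate from (d), and (c) holds
because $l$ singletons between the pairs $\{i,i+1\}$ and $\{m,m+1\}$ force
$m-i\ge l+2$.
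\end{proof}

From now on a regular position vector is simply a family of $k$ disjoint blocks
in $\{1,\dots,\mu\}$. Its pairs mark where the data are cut.

\begin{definition}\label{def:segments}
Let $p$ be regular with the pairs $\{i_l,i_l+1\}$, where $i_1<\dots<i_r$ and
$r\ge0$. Put $i_0:=-1$ and $i_{r+1}:=\mu+1$. The \textit{segments} of $p$ are
\[
S_l:=\{x_{i_l+1},\dots,x_{i_{l+1}}\},\qquad l=0,\dots,r .
\]
Let $V_l$ be the space of first-degree splines whose fixed knots are those
$x_i\in S_l$ for which $\{i\}$ is a singleton of $p$.
\end{definition}

\begin{algorithm}[Cromme, Kunath and Krebs]\label{alg}
\mbox{}
\begin{itemize}
\item[1.] For every regular position vector $p$ of length $k$ do the following.
\begin{itemize}
\item[(a)] For $l=0,\dots,r$ find $s_l\in V_l$ minimizing
$\sum_{x_i\in S_l}\big(f_i-s_l(x_i)\big)^2$.
\item[(b)] Accept $p$ if for each $l=1,\dots,r$ there is a point
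$z_l\in(x_{i_l},x_{i_l+1})$ with $s_{l-1}(z_l)=s_l(z_l)$. In that case assemble
the spline that equals $s_l$ on $[z_l,z_{l+1}]$, where $z_0:=a$ and
$z_{r+1}:=b$.
\end{itemize}
\item[2.] Return an assembled spline $s^\ast$ of smallest error.
\end{itemize}
\end{algorithm}

\begin{remark}
This is Algorithm 2.10 of \cite{CKK}, whose steps 3 and 4 are the cases $r=0$
and $r\ge1$. We have corrected two misprinted indices: an odd code $p(j)$ stands
for the knot $x_{(p(j)+1)/2}$, and the last segment ends at $x_{\mu+1}$.
\end{remark}

\begin{theorem}[{\cite[Theorem~2.11]{CKK}}]\label{thm:main}
Let $1\le k\le\mu$. For arbitrary data, Algorithm \ref{alg} terminates and
returns a spline $s^\ast\in S^1_k[a,b]$ with
\[
\|F-s^\ast(X)\|_2=\inf_{s\in S^1_k[a,b]}\|F-s(X)\|_2 .
\]
\end{theorem}

For the proof, call the elements of $S^1(x_1,\dots,x_\mu)$ \textit{polygons}. A
polygon $g$ is determined by the vector $g(X)$, which is arbitrary. Its slope
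jumps are the linear functionals
\[
c_i(g):=\frac{g(x_{i+1})-g(x_i)}{x_{i+1}-x_i}
       -\frac{g(x_i)-g(x_{i-1})}{x_i-x_{i-1}},\qquad i=1,\dots,\mu .
\]
For regular $p$ let $G_p$ be the linear space of polygons with $c_i(g)=0$ for
all $i$ outside the blocks of $p$. By orthogonal projection, $E$ has a unique
minimizer $g_p$ on $G_p$. We say that $g$ is \textit{compatible} with $p$ if
\begin{equation}\label{eq:compatible}
g\in G_p\qquad\text{and}\qquad c_i(g)\,c_{i+1}(g)>0
\quad\text{for every pair $\{i,i+1\}$ of $p$.}
\end{equation}
Three assertions lead from an arbitrary spline to one that the algorithm
assembles.

\begin{assertion}\label{as:start}
For every $s\in S^1_k[a,b]$, the polygon $g$ with $g(X)=s(X)$ is compatible with
some regular position vector of length $k$.
\end{assertion}

\begin{proof}
If $c_i(g)>0$, then $s$ is not concave on $[x_{i-1},x_{i+1}]$, and if
$c_i(g)<0$, it is not convex there. So to each $i$ with $c_i(g)\ne0$ we can
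assign one knot of $s$ in $(x_{i-1},x_{i+1})$ at which the jump of $s'$ has the
sign of $c_i(g)$. A knot lies in at most two of these intervals, and two such
intervals have consecutive indices. Grouping the indices by their knots
therefore gives at most $k$ disjoint blocks, and these satisfy
\eqref{eq:compatible}.

As long as there are fewer than $k$ blocks, split a pair into two singletons or,
if there is no pair, add an unused index as a singleton. This is possible since
$k\le\mu$, and it preserves \eqref{eq:compatible}.
\end{proof}

\begin{assertion}\label{as:descent}
If $g$ is compatible with a regular $p$, then there is a regular $q$ of the same
length such that $g_q$ is compatible with $q$ and $E(g_q)\le E(g)$.
\end{assertion}

\begin{proof}
We use induction on the number of pairs. If $g_p$ is compatible with $p$, as it
is when $p$ has no pairs, take $q=p$. Otherwise consider the polygons
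$h=(1-\lambda)g+\lambda g_p\in G_p$ for $0\le\lambda\le1$. They satisfy
\[
E(h)\le(1-\lambda)E(g)+\lambda E(g_p)\le E(g).
\]
The products $c_i(h)c_{i+1}(h)$ belonging to the pairs of $p$ are all positive
at $\lambda=0$, but not at $\lambda=1$. Fix the first $\lambda$ at which one of
them vanishes; none is negative there. From each pair with vanishing product
delete one index $m$ with $c_m(h)=0$. We still have $k$ disjoint blocks, fewer
of them are pairs, and $h$ is compatible with them. Apply the induction
hypothesis to $h$.
\end{proof}

\begin{assertion}\label{as:pieces}
Let $p$ be regular.
\begin{itemize}
\item[(a)] Every $g\in G_p$ agrees on $S_l$ with exactly one $v_l\in V_l$, its
$l$-th \emph{piece}. The pieces of $g_p$ are the unique solutions of the
problems in step 1(a).
\item[(b)] If $g$ is compatible with $p$, then its pieces pass the test in step
1(b), and the spline assembled from them agrees with $g$ at all data abscissae.
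\end{itemize}
\end{assertion}

\begin{proof}
(a) The end points of the segments are $a$, $b$ and the abscissae whose indices
belong to pairs. Since the blocks are disjoint subsets of $\{1,\dots,\mu\}$,
each $S_l$ has two distinct end points, and the knots of $V_l$ lie strictly
between them. Hence an element of $V_l$ is determined by its values on $S_l$.
The equations $c_i(g)=0$ defining $G_p$ are imposed exactly at those points of
the segments which are neither end points nor knots. So they say that $g$ agrees
on each $S_l$ with an element of $V_l$, and none of them links two segments.
This identifies $G_p$ with $V_0\times\dots\times V_r$. As $E(g)^2$ is the sum of
the squared errors on the segments, it is minimal iff each of these is minimal.

(b) Let $i=i_l$ with $1\le l\le r$. On $[x_i,x_{i+1}]$ the pieces $v_{l-1}$ and
$v_l$ prolong the two adjoining sides of the polygon. Writing $c_i$ for
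$c_i(g)$, we have $v_{l-1}(x)=g(x)-c_i\,(x-x_i)$ and
$v_l(x)=g(x)+c_{i+1}\,(x-x_{i+1})$ there. Thus
\begin{equation}\label{eq:difference}
v_l(x)-v_{l-1}(x)=c_i\,(x-x_i)+c_{i+1}\,(x-x_{i+1}).
\end{equation}
Since $c_ic_{i+1}>0$, this vanishes at the weighted mean
\begin{equation}\label{eq:knot}
z_l=\frac{c_ix_i+c_{i+1}x_{i+1}}{c_i+c_{i+1}}\in(x_i,x_{i+1}).
\end{equation}
The assembled spline agrees with $g$ on each $S_l$ because
$S_l\subset[z_l,z_{l+1}]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are finitely many regular position vectors, so the algorithm terminates.
Every assembled spline is continuous and has $r$ interior knots and $k-r$ data
knots, so it lies in $S^1_k[a,b]$. Let $s\in S^1_k[a,b]$ be arbitrary. By
Assertions \ref{as:start} and \ref{as:descent} there is a regular $q$ such that
$g_q$ is compatible with $q$ and $E(g_q)\le E(s)$. By Assertion \ref{as:pieces}
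the algorithm accepts $q$ and assembles a spline with error $E(g_q)$. Therefore
$s^\ast$ is defined and $E(s^\ast)\le E(g_q)\le E(s)$.
\end{proof}

\section{Realization and cost}

By \eqref{eq:difference}, the test in step 1(b) is a test of signs. Two
neighboring solutions meet in $(x_i,x_{i+1})$ iff $c_i(g_p)c_{i+1}(g_p)>0$ or
$c_i(g_p)=c_{i+1}(g_p)=0$. In the first case the knot is given by
\eqref{eq:knot}. In the second case the two lines coincide. The proof relies
only on the first case, so a program may accept or reject the second without
affecting Theorem \ref{thm:main}.

The blocks also give the exact number of positions to be examined.

\begin{conclusion}
For $1\le k\le\mu$ the number of regular position vectors of length $k$ is the
Delannoy number
\[
D(k,\mu-k)=\sum_{r=0}^{\min(k,\,\mu-k)}
\frac{(\mu-r)!}{r!\,(k-r)!\,(\mu-k-r)!}\;.
\]
\end{conclusion}

\begin{proof}
By Lemma \ref{lem:blocks}, a regular vector with $r$ pairs is an arrangement in
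a row of $r$ pairs, $k-r$ singletons and $\mu-k-r$ unused indices.
\end{proof}

For $15$ data points and $k=2$ this gives $78+132+55=265$, the value listed in
Table~1 of \cite{CKK}.

\section{Examples}

Two small examples illustrate the assignment and the descent. In both, $x_i=i$,
and we write $u_+:=\max(u,0)$.

\begin{example}
Let $\mu=3$, $k=2$ and $s(x)=4(x-\frac32)_+-2(x-\frac52)_+$. Its position vector
$(2,4)$ is not regular. The polygon through $s(X)=(0,0,2,5,7)^t$ has the jumps
$2,1,-1$. The indices $1$ and $2$ are assigned to the knot $\frac32$, and the
index $3$ to the knot $\frac52$. This gives the blocks $\{1,2\}$ and $\{3\}$,
that is, the regular vector $(2,5)$. Formula \eqref{eq:knot} yields the spline
$3(x-\frac43)_+-(x-3)_+$, which has the same values as $s$ at the data
abscissae.
\end{example}

\begin{example}
Let $\mu=2$, $k=1$ and $F=(0,0,2,3)^t$. The spline $2(x-\frac32)_+$ has error
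$1$. Its polygon has the jumps $1,1$ and is compatible with $p=(2)$, whose block
is $\{1,2\}$. The polygon $g_p$ interpolates the data and has the jumps $2,-1$,
so the algorithm rejects $p$. Along the descent the jumps are $1+\lambda$ and
$1-2\lambda$. At $\lambda=\frac12$ the error is $\frac12$ and the block shrinks
to $\{1\}$. For the resulting vector $q=(1)$ we get
$g_q(X)=(0,\frac16,\frac53,\frac{19}6)^t$ with error $1/\sqrt6$. The remaining
regular vector $(3)$ gives the error $2/\sqrt6$, so $g_q$ is a best
approximation.
\end{example}

\begin{thebibliography}{9}

\bibitem{ABMM} Arora, R., Basu, A., Mianjy, P., Mukherjee, A.: Understanding
deep neural networks with rectified linear units. International Conference on
Learning Representations, arXiv:1611.01491 (2018)

\bibitem{ADU} Aziznejad, S., Debarre, T., Unser, M.: Sparsest univariate
learning models under Lipschitz constraint. arXiv:2112.13542 (2021)

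\bibitem{CK} Cromme, L. J., Kunath, J.: Discrete approximation by first-degree
splines with free knots. arXiv:1704.05668 (2017)

\bibitem{CKK} Cromme, L. J., Kunath, J., Krebs, A.: Computing best discrete
least-squares approximations by first-degree splines with free knots.
arXiv:1704.05670 (2017)

\bibitem{DDUF} Debarre, T., Denoyelle, Q., Unser, M., Fageot, J.: Sparsest
piecewise-linear regression of one-dimensional data. J. Comput. Appl. Math.,
406, 114044 (2022)

\bibitem{Hudson} Hudson, D. J.: Fitting segmented curves whose join points have
to be estimated. J. Amer. Statist. Assoc., 61, 1097--1129 (1966)

\bibitem{LH} Lawson, C. L., Hanson, R. J.: Solving least squares problems.
Prentice-Hall, Englewood Cliffs (1974)

\bibitem{LRG} Le, Q.-T., Riccietti, E., Gribonval, R.: Does a sparse ReLU
network training problem always admit an optimum? arXiv:2306.02666 (2023)

\end{thebibliography}

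\section*{Appendix A: The existence theorem for arbitrary norms}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Theorem 12 of \cite{CK} concerns the norms $\|\cdot\|_\nu$ with
$1\le\nu\le\infty$. It was not used above, and it follows from the same three
assertions.

\begin{theorem}\label{thm:norms}
Let $1\le k\le\mu$ and let $\|\cdot\|$ be any norm on $\mathbb R^{\mu+2}$. Then
$\|F-s(X)\|$ attains its minimum over $S^1_k[a,b]$ at a spline $s^\ast$ with the
following properties.
\begin{itemize}
\item[(i)] The position vector of $s^\ast$ is regular.
\item[(ii)] Every interior knot of $s^\ast$ is proper.
\item[(iii)] If the norm is $\|\cdot\|_\nu$ with $1\le\nu<\infty$, and $x_m$ is
the only data abscissa strictly between an interior knot and a neighboring data
knot, then $s^\ast(x_m)=f_m$.
\end{itemize}
\end{theorem}

\begin{proof}
Define $E$ with the given norm, and for each regular $p$ fix a minimizer $g_p$
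of $E$ on the finite-dimensional space $G_p$. Assertion \ref{as:start}, the
construction of the pieces and Assertion \ref{as:pieces}(b) do not involve the
norm. Assertion \ref{as:descent} uses only its convexity. Among the regular $p$
for which $g_p$ is compatible with $p$, choose one with the least $E(g_p)$, and
assemble $s^\ast$ from the pieces of $g_p$. By the assertions, $s^\ast$ is a
best approximation with position vector $p$. By \eqref{eq:difference} its slope
jump at an interior knot is $c_i+c_{i+1}\ne0$. This proves (i) and (ii).

In the situation of (iii), the indices $m-1$, $m$ and $m+1$ all belong to blocks
of $p$. Changing the value of $g_p$ at $x_m$ affects only $c_{m-1}$, $c_m$ and
$c_{m+1}$, so the polygon stays in $G_p$. Minimality forces $g_p(x_m)=f_m$.
\end{proof}

Features (a) to (f) in Theorem 12 of \cite{CK} describe the spacing of the knots
and can be read off from (i) and Lemma \ref{lem:blocks}. Feature (g) follows
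from (i) and (iii), and feature (h) is (ii).

\end{document}
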